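# Policy Optimization with Few Pending Actions under Stochastic Execution Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions are executed with a delay of up to $M$ steps, the classical remedy appends $M$ actions to the state, at a cost exponential in $M$. Valensi, Derman, Mannor and Dalal (2024) state that Markov policies, which append none, suffice when delays are observed. We show that this statement is false and prove a sharp replacement. For every exogenous delay process and every $k$, a policy that reads $k$ pending actions can reproduce the state-action marginals of any policy up to an explicit overflow time. No summary of the past with fewer than $k+1$ actions' worth of bits can do so for longer. This gives the worst-case loss exactly for deterministic delays, and up to a factor polynomial in $M$ and the effective horizon for random ones. We then show that randomness in the delay can remove the exponential cost. For i.i.d. delays with a non-increasing mass function, $O(\log n/\log\log n)$ actions suffice for near-optimality, where $n$ bounds the problem size, the effective horizon and the inverse accuracy. Planning then takes time $n^{O(\log n/\log\log n)}$. Both orders are optimal for uniform delays, the second under the Exponential Time Hypothesis.

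## 1 Introduction

In a Markov decision process (MDP), an agent can forget the past because its action takes effect in the state it has just seen. A controller that sends commands over a network is in a different position. Earlier commands are still in transit when it picks the next one, and they influence the state in which the new command will land. Keeping all of them in the state restores the Markov property, but multiplies the number of states by $|\mathcal A|^M$.

Valensi et al. (2024) introduced stochastic execution-delay MDPs (SED-MDPs) to avoid this blow-up. Their main theorem says that, conditionally on the delays, the marginals of any history-dependent policy can be produced by a Markov policy. As we show, this fails for a constant delay of one step. The theorem therefore has to be corrected, and the question behind it is open: how much of its past must an agent keep under random delays?

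The answer comes from the order in which decisions arrive. A decision that is overtaken by a later one is never executed. Only the surviving decisions matter, and when delays fluctuate, few of those are in transit at once.

We make four contributions.

1. We give a counterexample to the sufficiency of Markov policies (Proposition 4.1).
2. For every delay process and every $k$, we prove that $k$ pending actions suffice to match marginals until an overflow time $T_k$ (Theorem 4.2). The case $k=0$ is the identity of Valensi et al. on the time range where it is valid.
3. We prove a converse for arbitrary summaries of the past, even when the policy knows all future delays (Theorem 4.3).
4. We bound the memory needed under every i.i.d. delay law (Theorem 6.1). For a class that contains uniform and truncated geometric delays, we obtain a quasi-polynomial planner and a matching conditional lower bound (Theorem 6.3). These results make no assumption on the transition kernel.

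## 2 Related work

State augmentation was developed by Altman and Nain (1992) and Katsikopoulos and Engelbrecht (2003). Bouteiller et al. (2021) use it for random delays, with the rule that the most recent available action is executed. Lee et al. (2025) reduce random delays to a constant delay equal to the maximal one. In these constructions the augmented state space is exponential in the maximal delay.

Walsh et al. (2009) show that planning with constant delay is NP-hard, and give efficient methods for deterministic or nearly deterministic dynamics. Chen et al. (2023) prove regret bounds under delayed observations, with a planning step that is exponential in the delay in the worst case. Quasi-polynomial planners are known for partially observable MDPs with informative observations (Golowich et al., 2023). Our planner restricts only the delay law.

The closest works are Derman et al. (2021, Theorem 5.1), who state the sufficiency of Markov policies for constant delay, and Valensi et al. (2024, Theorem 4.2), who extend the statement to random delay. Our counterexample applies to both. It does not affect their experiments, since their algorithms read the action queue. Kutay et al. (2026) bound the loss of finite-memory controllers from below in general partially observable models. Our converse is specific to delay and identifies the exponent of $|\mathcal A|$.

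Several of our tools are classical. Matching marginals by conditioning is due to Derman and Strauch (1966). Decisions that are never overtaken correspond to informative packets in the age-of-information literature (Kam et al., 2013). We count them with a refinement of the first-moment bound for increasing subsequences (Hammersley, 1972). The converse uses polynomial fingerprints (see Kushilevitz and Nisan, 1997) and the inclusion-exclusion bound from list decoding (see Goldreich et al., 2000). The hardness proof groups vertices as in the standard lower bound for clique (see Cygan et al., 2015).

## 3 Preliminaries

An MDP $(\mathcal S,\mathcal A,P,r,\mu,\gamma)$ has finite state and action sets, a kernel $P$, rewards $r(s,a)\in[0,1]$, an initial law $\mu$ and a discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.

A SED-MDP also has default actions $\bar a_0,\dots,\bar a_{M-1}$ and a delay process $z=(z_t)_{t\ge0}$ with values in $[M]=\{0,\dots,M\}$. The delays are independent of the initial state, the transition noise and the agent's randomization. Their joint law is arbitrary unless we say that they are i.i.d. with law $\zeta$.

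At time $t$ the agent observes $s_t$ and $z_t$. It issues a decision $b_t\in\mathcal A$, which arrives at time $e_t=t+z_t$. With the convention $\max\emptyset=-1$, the effective decision time is
$$\tau_t=\max\{u\ge 0: e_u\le t\}.$$
The executed action is $a_t=b_{\tau_t}$, or $\bar a_t$ if $\tau_t=-1$. The reward is $r(s_t,a_t)$, and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. We always have $0\le t-\tau_t\le M$.

A policy in $\Pi^{\rm HR}$ draws $b_t$ given $(s_{0:t},z_{0:t},b_{0:t-1})$. Thus a decision uses only the information available when it is issued. This is the convention in the proof of the main theorem of Valensi et al. and in their algorithm, although their Eq. (2) displays the history at execution time.

Let $\mathbb P^\pi_z$ be the law of the process when the delay sequence is fixed to $z$. The value is $v^\pi=\mathbb E^\pi\sum_t\gamma^t r(s_t,a_t)$, where the expectation also averages over $z$, and $v^*=\sup_{\pi\in\Pi^{\rm HR}}v^\pi$.

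## 4 Memory in a stochastic execution-delay MDP

Theorem 4.2 of Valensi et al. (2024) asserts that for every $\pi\in\Pi^{\rm HR}$ and every initial state, some Markov policy $\pi'$ satisfies
$$\mathbb P^{\pi'}_z(s_{\tau_t}=s,\ a_t=a)=\mathbb P^{\pi}_z(s_{\tau_t}=s,\ a_t=a)\qquad\text{for all }s,a,t. \tag{1}$$
We first refute this. We then define the overflow time and show that it governs when (1) can be achieved.

**Proposition 4.1.** *There is a SED-MDP with $z\equiv1$, two actions and a fixed initial state in which every randomized non-stationary Markov policy has value at most $\frac34v^*$, with $v^*>0$. For an optimal $\pi$, no Markov policy satisfies (1).*

*Proof.* Let $\mathcal A=\{0,1\}$, and use disjoint sets of states at times $0,\dots,4$. The state $s_1$ is a uniform bit $x$. The state $s_2$ is a symbol $y$ that equals $x$ or $\perp$, each with probability $1/2$. Next, $s_3=(y,a_2)$. The state $s_4$ is *win* if $y\ne\perp$ and $a_2=y$, or if $y=\perp$ and $a_3=a_2$. Otherwise it is *lose*. Both are absorbing. The reward is $1$ in *win* and $0$ elsewhere.

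The policy with $b_1=b_2=x$ always wins. A Markov policy wins with probability
$$\tfrac12\mathbb P(b_1=x)+\tfrac12\mathbb P(b_2=b_1\mid y=\perp).$$
This is affine in each action distribution, so deterministic rules maximize it. If $b_1$ is constant, the first term is $1/4$. Otherwise, given $y=\perp$, the bit $b_1$ is uniform and $b_2$ is constant, so the second term is $1/4$. The winning probability is therefore at most $3/4$. Since $\tau_5=4$, identity (1) fails at $t=5$. ∎

The published proof treats $a_t$ as independent of $s_t$ when $z_t>0$. In the example, $a_2$ and $s_2$ both depend on $x$.

### 4.1 Overflow time

For $j\ge t$, let $\tau^t_j=\max\{u:0\le u<t,\ e_u\le j\}$. This is the decision scheduled for time $j$ before $b_t$ is issued. The *pending queue* is the word
$$p_t=\big(b_{\tau^t_j}\big)_{t\le j<e_t}$$
of length $z_t$, where $b_{-1}$ is a symbol $*$ that stands for the default action. It evolves by the following rule.

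> **Queue rule.** In the infinite word $p_t\,b_t\,b_t\cdots$, the first letter is $a_t$ (with $*$ read as $\bar a_t$), and the next $z_{t+1}$ letters form $p_{t+1}$.

Indeed, issuing $b_t$ leaves the schedule unchanged before $e_t$ and overwrites it from $e_t$ on. Put
$$Q_t=\{\tau^t_j:t\le j<e_t\}\setminus\{-1\},\qquad K_t=|Q_t|\le M.$$
Both are functions of $z_{0:t}$. Given $z_{0:t}$, the queue is specified by $K_t$ actions.

**Example.** If $z_{0:5}=(4,6,3,6,3,4)$, the arrival times are $(4,7,5,9,7,9)$. Decisions $1$ and $3$ are overtaken. We get $p_5=b_2b_2b_4b_4$ and $K_5=2$.

Call a decision $u\ge0$ *effective* if $e_u<e_v$ for all $v>u$. The *overflow time* and its expected discount are
$$T_k=\inf\{e_t:\ t\text{ is effective and }K_t>k\},\qquad \ell_k=\mathbb E\,\gamma^{T_k},$$
with $\inf\emptyset=\infty$ and $\gamma^\infty=0$. The number $\ell_k$ depends only on $\gamma$ and the delay law. A long queue causes no overflow if the decision that sees it is later overtaken.

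### 4.2 Process distribution under limited memory

Let $\Pi_k$ be the class of policies that draw $b_t$ given $(z_{0:t},s_t,p_t)$ when $K_t\le k$, and given $(z_{0:t},s_t)$ otherwise. Such a policy reads at most $k$ past actions and no past state. The class $\Pi_0$ consists of the Markov policies that observe the delays.

The first half of our main result is proved in Appendix A.1.

**Theorem 4.2.** *For every SED-MDP, every $k\ge0$ and every $\pi\in\Pi^{\rm HR}$, there is $\pi'\in\Pi_k$ with the following property. For every $z$ and every $t<T_k(z)$, the pair $(s_t,a_t)$ has the same law under $\mathbb P_z^{\pi'}$ and $\mathbb P_z^\pi$, and (1) holds if $\tau_t\ge0$. Consequently,*
$$v^{\pi'}\ge v^\pi-H\ell_k .$$

One policy $\pi'$ works for all $z$. It does not need to know which decisions will turn out to be effective.

For the converse we allow a much larger class. A policy has *memory $N$* if it can be written as
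$$m_t=\varphi_t(\omega,z,s_{0:t-1})\in\{1,\dots,N\},\qquad b_t=\psi_t(\omega,z,s_t,m_t).$$
Here $\omega$ is an independent random seed, $z$ is the entire delay sequence, and $\varphi_t,\psi_t$ are arbitrary measurable maps. Past decisions are functions of the arguments of $\varphi_t$, so the summary may depend on them too. The definition covers all controllers with $N$ internal states. It also covers $\Pi_k$, with $N=|\mathcal A|^k$.

**Theorem 4.3.** *Fix a delay process, $\gamma$, an integer $k\ge0$, and real numbers $\kappa\in[0,k+1)$ and $\eta>0$. There is a SED-MDP with this delay process and discount, and with $|\mathcal S|\le|\mathcal A|^{1+\eta}$, in which every policy with memory at most $|\mathcal A|^\kappa$ satisfies*
$$v^*-v^\pi\ge\frac{\ell_k}{M+1}-\eta.$$
*If the delay sequence is deterministic, the right-hand side can be replaced by $H\ell_k-\eta$.*

The proof is in Appendix A.2. For deterministic delays it also shows that the law of $(s_t,a_t)$ cannot be matched at $t=T_k$, so the time range in Theorem 4.2 is optimal.

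Let $\mathcal L_k$ be the supremum of $v^*-\sup_{\pi\in\Pi_k}v^\pi$ over all SED-MDPs with the given delay process and discount. The two theorems give
$$\frac{\ell_k}{M+1}\le \mathcal L_k\le H\ell_k,\qquad\text{and}\qquad \mathcal L_k=H\ell_k\ \text{ for deterministic delays.} \tag{2}$$
In particular, $\Pi_k$ loses nothing in every MDP if and only if $T_k=\infty$ almost surely.

Suppose the delays are i.i.d. with $\zeta(M)>0$ and $M\ge1$. On the event $z_0=\dots=z_{2M}=M$, decision $M$ is effective and $K_M=M$. Hence $\ell_{M-1}>0$, and no memory exponent below $M$ guarantees exact optimality. Section 6 shows that near-optimality can be far cheaper.

## 5 Truncated-queue planning

For i.i.d. delays, the argument behind Theorem 4.2 leads to a planner that also dispenses with the delay history.

**Algorithm description.** A *run* of a queue is a maximal block of equal letters from $\mathcal A$. We build an ordinary MDP with states $(\min(t,M),s,p)$. The word $p$ has length at most $M$ and consists of some symbols $*$ followed by at most $k+1$ runs. Rewards and transitions are given by $r$, $P$, $\zeta$ and the queue rule. Initially $s\sim\mu$ and $p$ consists of $z_0\sim\zeta$ symbols $*$. We solve this MDP by value iteration.

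**Overflow resolution.** If $p$ has at most $k$ runs, every action is allowed. If it has $k+1$ runs, the only allowed action is its last letter. The next queue then has at most $k+1$ runs in both cases.

**Acting in the delayed environment.** We have restricted the agent's choices without approximating the dynamics. Every policy of the planning MDP can therefore be run in the SED-MDP, where it has the same value.

**Theorem 5.1.** *The planning MDP has at most $|\mathcal S|(M+1)^2\big((M+1)|\mathcal A|\big)^{k+1}$ states. Its optimal value $v_k$ satisfies $v^*-H\ell_k\le v_k\le v^*$.*

The proof is in Appendix B.

## 6 Memory and running time

We now evaluate $\ell_k$. The proofs for this section are in Appendix C.

### 6.1 Constant delays

If $z\equiv M$, every decision is effective and $K_t=\min(t,M)$. For $k<M$ we have $T_k=M+k+1$, so (2) gives
$$\mathcal L_k=\frac{\gamma^{M+k+1}}{1-\gamma}.$$
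When $H\ge M\ge2$, this is at least $H/16$. Omitting even one pending action can cost a constant fraction of the largest possible return.

### 6.2 Stochastic delays

Let the delays be i.i.d. with law $\zeta$ and distribution function $F$. For $\beta\ge1$, call $\zeta$ *$\beta$-regular* if
$$j\,\zeta(j)\le\beta F(j-1)\qquad\text{for all }j\ge1.$$
Every non-increasing mass function on $[M]$ is $1$-regular. For integer $\beta$, a sum of $\beta$ i.i.d. geometric delays on $\{0,1,\dots\}$, conditioned to lie in $[M]$, is $\beta$-regular. This follows from $\sum_{i<j}\binom{i+\beta-1}{i}=\frac j\beta\binom{j+\beta-1}{j}$.

**Theorem 6.1.** *Let $k\ge1$.*

1. *For every $\zeta$, we have $\ell_k\le H\big(\mathrm eM\sqrt{\|\zeta\|_\infty}/k\big)^{2k}$, where $\|\zeta\|_\infty=\max_j\zeta(j)$.*
2. *If $\zeta$ is $\beta$-regular, then $\ell_k\le \mathrm e^2H\,C_\beta^k/k!$, where $C_\beta=\mathrm e\beta4^{\beta+1}$.*

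Write $\Lambda=\ln(H^2/\varepsilon)$ for $\varepsilon\in(0,1)$. By part 1, the loss $H\ell_k$ is at most $\varepsilon$ once
$$k\ge\max\big\{\mathrm e^2M\sqrt{\|\zeta\|_\infty},\ \Lambda/2\big\}. \tag{3}$$
By part 2 and Stirling's formula, for fixed $\beta$ and $\Lambda\to\infty$ it is enough to take
$$k=(1+o(1))\,\frac{\Lambda}{\ln\Lambda}. \tag{4}$$
The bound (4) does not depend on $M$, $|\mathcal S|$ or $|\mathcal A|$. The next result shows that both bounds have the right order.

**Proposition 6.2.**

1. *Let $\zeta$ be uniform on $\{m,\dots,m+w-1\}$, with $1\le w\le m$ and $M=m+w-1$. If $k+2\le m/(8\sqrt w)$, then $\ell_k\ge\gamma^{2M}/(8\sqrt w)$.*
2. *Let $\zeta$ be uniform on $[M]$ and put $R=k+2$. If $M+1\ge4R$, then $\ell_k\ge\gamma^{\sqrt{R(M+1)}}\,(16\mathrm e^2R)^{-R}$.*

To compare the regimes, take $H=M$ and $\varepsilon=M^{-2}$, and let $M\to\infty$. Combining these estimates with Theorems 4.2 and 4.3 gives the least memory exponent that guarantees loss at most $\varepsilon$ in every MDP.

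| Delay law | Memory exponent $\log_{\lvert\mathcal A\rvert}N$ |
|---|---|
| constant, equal to $M$ | $M$ |
| uniform on the $\lceil M^\alpha\rceil$ largest values of $[M]$, with $0<\alpha<1$ | $\Theta(M^{1-\alpha/2})$ |
| uniform on $[M]$ | $\Theta(\log M/\log\log M)$ |

For fixed $\gamma$ and $\varepsilon\to0$, the leading constant in (4) is also optimal over the class of uniform laws. Indeed, with $M+1=4R$, Proposition 6.2 and Theorem 4.3 give a loss of at least $\exp(-k\ln k-O(k))$.

Finally we turn to computation. Let $n$ be a common upper bound on $|\mathcal S|$, $|\mathcal A|$, $M$, $H$, $1/\varepsilon$ and the bit lengths of the rational numbers in the input.

**Theorem 6.3.** *Fix $\beta\ge1$. For i.i.d. $\beta$-regular delays, an $\varepsilon$-optimal policy and an estimate of $v^*$ within $\varepsilon$ can be computed in time $n^{O(\log n/\log\log n)}$. Under the Exponential Time Hypothesis (ETH), no deterministic algorithm estimates $v^*$ within $\varepsilon$ in time $n^{o(\log n/\log\log n)}$, even when $\zeta$ is uniform on $[M]$.*

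## 7 Discussion

Markov policies do not suffice under execution delay. The memory an agent needs is set by the number of effective decisions that are pending at once. This number is $M$ for constant delay, and it is sublogarithmic with high probability for regular i.i.d. delays. In the latter case, the aim of Valensi et al. of avoiding exponential augmentation can be met for arbitrary dynamics.

Some gaps remain. For random delays, the two sides of (2) differ by a factor $(M+1)H$. The converse uses large action sets, and we do not determine the memory needed for a fixed small one. The constant $C_\beta$ is not optimized, so (4) is an asymptotic statement. Unobserved and state-dependent delays are not covered.

## References

- E. Altman and P. Nain. Closed-loop control with delayed information. *SIGMETRICS*, 1992.
- Y. Bouteiller, S. Ramstedt, G. Beltrame, C. Pal and J. Binas. Reinforcement learning with random delays. *ICLR*, 2021.
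- M. Chen, Y. Bai, H. V. Poor and M. Wang. Efficient RL with impaired observability: learning to act with delayed and missing state observations. *NeurIPS*, 2023.
- M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- E. Derman, G. Dalal and S. Mannor. Acting in delayed environments with non-stationary Markov policies. *ICLR*, 2021.
- O. Goldreich, R. Rubinfeld and M. Sudan. Learning polynomials with queries: the highly noisy case. *SIAM J. Discrete Math.*, 2000.
- N. Golowich, A. Moitra and D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.
- J. M. Hammersley. A few seedlings of research. *Sixth Berkeley Symposium*, 1972.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
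- C. Kam, S. Kompella and A. Ephremides. Age of information under random updates. *ISIT*, 2013.
- K. Katsikopoulos and S. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Trans. Automat. Control*, 2003.
- E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- E. Kutay, A. Eryilmaz and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.
- J. Lee, J. Kim, J. Jeong and S. Han. Reinforcement learning via conservative agent for environments with random delays. arXiv:2507.18992, 2025.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- D. Valensi, E. Derman, S. Mannor and G. Dalal. Tree search-based policy optimization under stochastic execution delay. *ICLR*, 2024. arXiv:2404.05440.
- T. Walsh, A. Nouri, L. Li and M. Littman. Learning and planning in environments with delayed feedback. *Auton. Agents Multi-Agent Syst.*, 2009.

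# Appendix

## A Memory under stochastic delays

We use three elementary facts.

**(F1)** A decision $u\ge0$ is effective if and only if $u=\tau_j$ for some $j$, and in that case $\tau_{e_u}=u$. If $u$ is effective, then $\tau_{e_u}=u$ by definition. Conversely, if $u=\tau_j$, every $v>u$ has $e_v>j\ge e_u$.

**(F2)** If $t$ is effective, then $\tau_j^t=\tau_j$ for $t\le j<e_t$, because no decision $v\ge t$ arrives before $e_t$. Hence each $u\in Q_t$ is effective, with $u<t$ and $e_u<e_t$. Also, each effective $u<t$ with $e_u\ge t$ belongs to $Q_t$.

**(F3)** If $t$ is effective, at most one $u\in Q_t$ has $e_u\le t$. Such a $u$ satisfies $u\le\tau_t$. It also satisfies $u\ge\tau_t$, by (F2) and the monotonicity of $\tau$.

### A.1 Proof of Theorem 4.2

**Lemma A.1.** *Suppose $\pi^\circ,\pi'\in\Pi_M$ use the same rule at time $t$ whenever $K_t\le k$. For every $z$, the trajectory $(s_t,a_t)_{t<T_k}$ has the same law under both policies. Hence $|v^{\pi^\circ}-v^{\pi'}|\le H\ell_k$.*

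*Proof.* Fix $z$. Run both policies from the same initial state, using the same random numbers for each decision and each transition. We show by induction on $t<T_k$ that the two runs have:

- the same $s_t$;
- the same $b_t$, if $t$ is effective and $e_t<T_k$;
- the same $a_t$.

The first claim holds at $t=0$, and afterwards follows from the agreement of $(s_{t-1},a_{t-1})$.

For the second, the definition of $T_k$ gives $K_t\le k$, so both runs use the same rule. By (F2) and the induction hypothesis, they have the same decisions at all $u\in Q_t$. They therefore have the same $p_t$ and the same $b_t$.

For the third, $\tau_t$ is either $-1$ or, by (F1), an effective decision $u\le t$ with $e_u\le t<T_k$. This completes the induction.

The discounted reward collected from time $T_k$ on lies in $[0,H\gamma^{T_k}]$. Averaging over $z$ gives the bound on values. ∎

*Proof of the theorem.* Put $\xi_t=(s_t,p_t)$ and define
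$$\pi^\circ_t(b\mid z_{0:t},\xi)=\mathbb P^\pi_z(b_t=b\mid\xi_t=\xi),$$
using a fixed action if the condition has probability zero. The right-hand side depends on $z$ only through $z_{0:t}$, since $\pi$ does not see future delays. Thus $\pi^\circ\in\Pi_M$.

Fix $z$. The law of $\xi_0$ does not depend on the policy. If $\xi_t$ has the same law under $\pi$ and $\pi^\circ$, then so does $(\xi_t,b_t)$, by construction. By the queue rule, the law of $\xi_{t+1}$ is obtained from that of $(\xi_t,b_t)$ through a kernel that does not depend on the policy. By induction, the laws of $(\xi_t,b_t)$ agree for all $t$.

The pair $(s_t,a_t)$ is a function of $(\xi_t,b_t)$. If $u=\tau_t\ge0$, then $(s_{\tau_t},a_t)=(s_u,b_u)$ is a function of $(\xi_u,b_u)$. So $\pi^\circ$ matches both marginals at all times, and $v^{\pi^\circ}=v^\pi$.

Let $\pi'$ follow $\pi^\circ$ when $K_t\le k$ and issue a fixed action otherwise. Then $\pi'\in\Pi_k$, and Lemma A.1 finishes the proof. ∎

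### A.2 Proof of Theorem 4.3

The environment shows a long random message at each step and afterwards keeps only a short fingerprint of it. Each decision must copy the current message. It must also answer a fresh question about the messages carried by the pending decisions.

**Construction.** Fix an integer $D\ge1$ and a prime $q>D$. Put $d=\lfloor\sqrt q\rfloor$ and $\delta=d/q$. Let $X$ be the set of polynomials of degree less than $d$ over $\mathbb F_q$. Two distinct elements of $X$ agree on at most a fraction $\delta$ of $\mathbb F_q$.

An action is a triple $(u,y,c)$. It has a *stamp* $u\in\{-1,\dots,D-1\}$, a *payload* $y\in X$ and an *answer* $c=(c_0,\dots,c_{D-1})\in\mathbb F_q^D$. Default actions equal $(-1,0,0)$. Let $y_i$ denote the payload executed at time $i$.

The state at time $j\le D$ is $(j,x_j,\rho_j,\mathsf L_j)$, where $x_j\in X$ and $\rho_j\in\mathbb F_q$ are fresh, independent and uniform. A further independent uniform point $\alpha_j\in\mathbb F_q$ is drawn during the transition from $j$ to $j+1$. The record $\mathsf L_j$ contains, for every $i<j$,
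$$\rho_i,\qquad \alpha_i,\qquad x_i(\alpha_i),\qquad \big(y_i(\rho_u)\big)_{0\le u\le i},\qquad \sigma_i .$$
States with $j=D$ are absorbing.

The *score* $\sigma_j$ of the action $(u,y,c)$ executed at time $j<D$ equals $u$ if $0\le u\le j$ and both of the following tests pass. Otherwise it equals $-1$.

- *Payload test.* If $u=j$, then $y=x_j$. If $u<j$, then $y(\alpha_u)=x_u(\alpha_u)$.
- *Answer test.* For all $u\le i<j$, we have $c_i=y_i(\rho_u)$.

The score is a function of the current state and the executed action, so the transition kernel is well defined. With $C=D^2+4D$, each record takes at most $q^C$ values. Therefore
$$|\mathcal A|=(D+1)q^{d+D},\qquad |\mathcal S|\le(D+1)q^{d+1+C},$$
and $|\mathcal S|\le|\mathcal A|^{1+\eta}$ for large $q$.

**Lemma A.2.** *Some policy in $\Pi^{\rm HR}$ has $\sigma_j=\tau_j$ for all $j<D$ and all $z$.*

*Proof.* At time $u<D$, issue $(u,x_u,c)$. For $u\le i<\min(e_u,D)$, let $c_i$ be the value at $\rho_u$ of the payload that $p_u$ schedules for time $i$. For all other $i$, let $c_i=x_u(\rho_u)$.

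Suppose $\tau_j=u\ge0$. The payload test passes. By (F1) and (F2), the queue $p_u$ correctly lists the actions executed at times $u\le i<e_u$. At times $e_u\le i<j$, the executed payload is $x_u$. So the answer test passes too. If $\tau_j=-1$, the default action has score $-1$. ∎

**Lemma A.3.** *Fix $D$, $k$, $\kappa<k+1$ and $\theta>0$, and let $q$ be large enough. For every $z$ and every policy with memory $N\le|\mathcal A|^\kappa$, the following two statements hold together with probability at least $1-\theta$:*

1. *$\sigma_j\le\tau_j$ for all $j<D$;*
2. *if $T_k<D$, then $\sigma_j\ne\tau_j$ for some $j\le T_k$.*

*Proof.* Fix $z$ and the seed $\omega$. Then each $b_v$ is a function of $s_{0:v}$. All estimates below are uniform in $z$, $\omega$ and the policy.

*Statement 1.* If $\tau_j=-1$, then $\sigma_j=-1$. Otherwise let $v=\tau_j$ and condition on $s_{0:v}$. If the stamp $u$ of $b_v$ exceeds $v$, then $x_u$ and $\alpha_u$ are still independent and uniform. The payload test then passes with probability at most $1/q$. So statement 1 fails with probability at most $D/q$.

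*Statement 2.* Suppose $T_k<D$. Let $t$ be effective with $K_t>k$ and $e_t=T_k$. Choose $U\subseteq Q_t$ of size $k+1$. By (F2), each $u\in U$ equals $\tau_{i(u)}$ for some $i(u)\in[t,e_t)$. Let $\mathcal E$ be the event that $\sigma_j=\tau_j$ for all $j\le e_t$. We must bound its probability.

On $\mathcal E$, each $b_u$ with $u\in U$ has stamp $u$, and its payload agrees with $x_u$ at $\alpha_u$. The point $\alpha_u$ is independent of $(b_u,x_u)$. So, outside an event of probability at most $(k+1)\delta$, the event $\mathcal E$ forces these payloads to equal $x_u$. The answer test at time $e_t$ then forces the answer $c$ of $b_t$ to satisfy
$$c_{i(u)}=x_u(\rho_t)\qquad\text{for all }u\in U. \tag{5}$$

Let $\mathbf x=(x_u)_{u\in U}$, which is uniform on $X^{k+1}$. Let $V=(m_t,\mathsf L_t)$, which takes at most $Nq^C$ values. The three variables $x_t$, $\rho_t$ and $(\mathbf x,V)$ are independent. For each value of $(V,x_t)$, the left-hand sides of (5) define a function $G:\mathbb F_q\to\mathbb F_q^{k+1}$ of $\rho_t$.

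Call a tuple in $X^{k+1}$ *close* to $G$ if it agrees with $G$ on at least a fraction $2\sqrt\delta$ of $\mathbb F_q$. We claim that fewer than $h=\lceil\delta^{-1/2}\rceil\le q$ tuples are close to any given $G$. Otherwise, take $h$ of them. Their agreement sets have pairwise intersections of density at most $\delta$. By inclusion-exclusion, their union has density at least
$$2h\sqrt\delta-\binom h2\delta>2-\frac{1+\sqrt\delta}{2}\ge1,$$
which is impossible.

Given $x_t$, at most $Nq^{C+1}$ tuples are therefore close to the function $G$ of some value of $V$. So $\mathbf x$ is close to the realized $G$ with probability at most $Nq^{C+1-d(k+1)}$. If it is not close, (5) holds with conditional probability less than $2\sqrt\delta$. Altogether,
$$\mathbb P(\mathcal E)\le(k+1)\delta+2\sqrt\delta+(D+1)^\kappa\, q^{\kappa D+C+1-d(k+1-\kappa)}.$$
As $q\to\infty$ we have $\delta\to0$ and $d\to\infty$, so this bound tends to zero. ∎

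*Proof of the theorem, general delays.* At time $j<D$, give the reward
$$\max\Big\{0,\ 1-\frac{j-\sigma_j}{M+1}\Big\},$$
and give no reward afterwards. The policy of Lemma A.2 earns $1-(j-\tau_j)/(M+1)\ge1/(M+1)$ at time $j<D$.

On the event of Lemma A.3, a policy $\pi$ with memory at most $|\mathcal A|^\kappa$ never earns more than this. If $T_k<D$, it earns at least $1/(M+1)$ less at some time $j\le T_k$. Off that event, its return exceeds that of the first policy by at most $H$. Since $\mathbb E[\gamma^{T_k};T_k<D]\ge\ell_k-\gamma^D$, we obtain
$$v^*-v^\pi\ge\frac{\ell_k-\gamma^D}{M+1}-\theta(H+1).$$
Choose $D$ with $\gamma^D\le\eta/2$, set $\theta=\eta/(2H+2)$, and take $q$ large.

*Deterministic delays.* Now the numbers $\tau_i$ can be built into the reward. Give reward $1$ at time $j$ if $\sigma_i=\tau_i$ for all $i\le\min(j,D-1)$, and reward $0$ otherwise. This is a function of the state and the executed action, because the record contains the past scores. Lemma A.2 gives $v^*=H$.

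If $T_k=\infty$, then $\ell_k=0$ and the claim is immediate. Otherwise take $D>T_k$ and $\theta=\eta/H$. By Lemma A.3, with probability at least $1-\theta$ the policy $\pi$ earns nothing from time $T_k$ on. Hence $v^\pi\le H(1-\gamma^{T_k})+\eta$. ∎

**Remark.** The construction has a random initial state. To make it deterministic, fix $x_0$ and $\rho_0$ and choose $U\subseteq Q_t\setminus\{0\}$. The same proof then applies, with $|Q_t\setminus\{0\}|$ in place of $K_t$ in the definition of $T_k$. Letting the policy depend on the initial state thus saves at most one action.

## B Algorithm

*Proof of Theorem 5.1.* A queue is specified by the number of symbols $*$ and by a length and a letter for each of $k+1$ possibly empty runs. Including the clock and the state $s$ gives the stated count. Every policy of the planning MDP is a policy of the SED-MDP with the same value, so $v_k\le v^*$.

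Let $\pi\in\Pi^{\rm HR}$, and let $\pi^\circ\in\Pi_M$ be the policy of equal value from Appendix A.1. Let $\pi'$ follow $\pi^\circ$ when $K_t\le k$ and repeat the last letter of $p_t$ otherwise. In the second case that letter is in $\mathcal A$, since $K_t\ge1$ and the symbols $*$ form a prefix.

If $K_t\le k$, the queue has at most $k$ runs and every action is allowed. Repeating the last letter is always allowed and creates no run. The delays can be read from the lengths of the queues. Hence $\pi'$ is an admissible history-dependent policy of the planning MDP.

In a finite discounted MDP, some stationary deterministic policy is optimal among all history-dependent policies (Puterman, 1994, Theorem 6.2.10). With Lemma A.1, this gives $v_k\ge v^{\pi'}\ge v^\pi-H\ell_k$. Take the supremum over $\pi$. ∎

## C Independent delays

### C.1 Proof of Theorem 6.1

Let $O_t$ be the event that $t$ is effective and $K_t>k$. Since $\gamma^{T_k}\le\sum_t\gamma^t\mathbf 1_{O_t}$, we have $\ell_k\le H\sup_t\mathbb P(O_t)$.

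On $O_t$, facts (F2) and (F3) provide effective decisions $u_1<\dots<u_k<t$ with $t<e_{u_1}<\dots<e_{u_k}$. Put $i_a=t-u_a$ and $j_a=e_{u_a}-t$. Then
$$i_1>\dots>i_k\ge1,\qquad 1\le j_1<\dots<j_k,\qquad z_{t-i_a}=i_a+j_a .$$
We call such a pair of monotone sequences a *pattern*. It *occurs* if the delays $z_{t-i_a}$ take these values and the decisions $t-i_a$ are all effective.

**Part 1.** Only patterns with entries at most $M$ can occur. There are $\binom Mk^2$ of them, and each occurs with probability at most $\|\zeta\|_\infty^k$. The claim follows from $\binom Mk\le(\mathrm eM/k)^k$.

**Part 2.** Let $\lambda(n)=\sum_{l=0}^{n-1}F(l)$. The *size* of a pattern is $n=\max(i_1,j_k)$. We first show that a pattern of size $n$ occurs with probability at most
$$\mathrm e^{k-\lambda(n)}\prod_{a=1}^k\zeta(i_a+j_a). \tag{6}$$
If $n=j_k$, the effectiveness of $u_k$ requires $z_{t+n-l}>l$ for $0\le l<n$. If $n=i_1$, the effectiveness of $u_1$ requires $z_{t-l}>l$ for $0\le l<n$. In either case, discard the at most $k$ constraints that concern the decisions $u_a$. The remaining constraints are independent of one another and of the delays $z_{u_a}$. Using $1-F(l)\le\mathrm e^{-F(l)}$ and $F(l)\le1$ gives (6).

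Next, regularity and Bernoulli's inequality give
$$F(j)\le(1+\beta/j)F(j-1)\le(1+1/j)^\beta F(j-1).$$
Telescoping yields $F(2n-1)\le4^\beta F(\lfloor n/2\rfloor)$. Since $\lambda(n)\ge\frac n2F(\lfloor n/2\rfloor)$, we get
$$nF(2n-1)\le2\cdot4^\beta\lambda(n). \tag{7}$$
For $1\le i,j\le n$, regularity also gives
$$\zeta(i+j)\le\frac{\beta F(2n-1)}{i+j}\le\frac{\beta F(2n-1)}{2\sqrt{ij}}.$$
Now sum over all patterns of size at most $n$. Using $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ and then (7),
$$\sum\prod_{a=1}^k\zeta(i_a+j_a)\le\Big(\frac{\beta F(2n-1)}2\Big)^k\Big(\frac{(2\sqrt n)^k}{k!}\Big)^2\le\frac{\big(\beta4^{\beta+1}\lambda(n)\big)^k}{(k!)^2}. \tag{8}$$

Group the patterns by the integer $c=\lfloor\lambda(n)\rfloor$, where $n$ is their size. Each nonempty group has a largest size, because $\lambda(n)\to\infty$. Apply (8) at that size, where $\lambda<c+1$, and apply (6) with $\lambda\ge c$. This gives
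$$\mathbb P(O_t)\le\frac{C_\beta^k}{(k!)^2}\sum_{c\ge0}\mathrm e^{-c}(c+1)^k\le\frac{C_\beta^k}{(k!)^2}\,\mathrm e^2\int_0^\infty x^k\mathrm e^{-x}\,dx=\frac{\mathrm e^2C_\beta^k}{k!}.$$
The second inequality compares the term $c$ with the integral over $[c+1,c+2]$. ∎

### C.2 Proof of Proposition 6.2

**Part 1.** A decision with delay $m+y$ is overtaken with probability at most $\sum_{l=1}^y l/w=y(y+1)/(2w)$. This is at most $1/2$ when $y<\lfloor\sqrt w\rfloor$. Each decision is therefore effective with probability at least $\lfloor\sqrt w\rfloor/(2w)\ge1/(4\sqrt w)$.

Let $Y$ count the effective decisions in $[0,m)$. Since $Y\le m$ and $\mathbb EY\ge m/(4\sqrt w)$,
$$\mathbb P\Big(Y\ge \frac m{8\sqrt w}\Big)\ge\frac1{8\sqrt w}.$$
On this event $Y\ge k+2$. Let $t$ be the last effective decision before $m$. All the earlier ones arrive at time $m$ or later, so they lie in $Q_t$ by (F2). Hence $T_k\le e_t\le2M$.

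**Part 2.** Put $h=\lfloor\sqrt{(M+1)/(4R)}\rfloor\ge1$ and $W=2Rh$. Then
$$\frac{h^2}{M+1}\ge\frac1{16R},\qquad W\le\sqrt{R(M+1)}\le\frac{M+1}2 .$$
Split $[0,W)$ into consecutive blocks $B_1,\dots,B_{2R}$ of length $h$. Consider the following event. For each $a\le R$, exactly one decision in $B_a$ arrives in $B_{R+a}$, and all other decisions in $[0,W)$ have delay at least $W$. Its probability is
$$\Big(\frac{h^2}{M+1}\Big)^R\Big(1-\frac W{M+1}\Big)^{W-R}\ge(16R)^{-R}\mathrm e^{-2R},$$
where we used $1-x\ge\mathrm e^{-2x}$ on $[0,1/2]$.

On this event the $R$ selected decisions arrive in order, and no other decision arrives before $W$. They are therefore effective. By (F2), the last of them has the other $k+1$ in its pending set. Hence $T_k<W$, which gives the bound. ∎

### C.3 Proof of Theorem 6.3

**Upper bound.** By Theorem 6.1, some $k=O(\log n/\log\log n)$ satisfies $H\ell_k\le\varepsilon/2$. By Theorem 5.1, the planning MDP has $n^{O(k)}$ states and $v_k\ge v^*-\varepsilon/2$. Value iteration finds an $\varepsilon/2$-optimal policy of that MDP, and its optimal value within $\varepsilon/2$, in time polynomial in $n$ and the number of states.

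**Lower bound.** Under ETH, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). Take such a graph, with $E\ge1$ edges. Split its vertices into $k=\lceil\sqrt{\nu/\ln\nu}\rceil$ groups of size at most $g=\lceil\nu/k\rceil$. Set
$$L=k+8k^2E,\qquad W=L+k,\qquad M=4EW^2,\qquad\gamma=1-1/W,$$
and let $\zeta$ be uniform on $[M]$.

An action is a pair $(i,\chi)$ with a label $i\in\{0,\dots,k\}$ and $\chi\in\{1,2,3\}^g$. For $i\ge1$, we read $\chi$ as a coloring of group $i$. Default actions have label $0$.

A uniformly random edge is drawn on entering time $L$. The only reward is $1$ at time $W$, paid if both of the following hold:

- the actions executed at times $L-1,L,\dots,W-1$ have labels $0,1,\dots,k$;
- their colorings give different colors to the endpoints of the edge.

The state stores a clock, a flag for the labels, the edge, and the colors of its two endpoints. So $|\mathcal S|=O(WE)$. Put $P_0=\binom Lk(M+1)^{-k}$.

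*Suppose the graph is 3-colorable.* Fix a proper coloring. Whenever $e_u=L+i-1$ with $1\le i\le k$, the agent issues label $i$ with the colors of group $i$. At other times it issues label $0$.

For $u_1<\dots<u_k<L$, consider the event that $e_{u_i}=L+i-1$ for all $i$ and every other decision in $[0,W)$ has delay at least $W$. These $\binom Lk$ events are disjoint, and the reward is paid on each. The probability of payment is therefore at least
$$P_0\Big(1-\frac{W^2}{M+1}\Big)\ge P_0\Big(1-\frac1{4E}\Big).$$

*Suppose the graph is not 3-colorable.* Payment requires the executed label to change at each of the times $L,\dots,W-1$. Hence the decisions $u_i=\tau_{L+i-1}$ satisfy $0\le u_1<\dots<u_k<W$ and $e_{u_i}=L+i-1$. For each of the $\binom Wk$ possible tuples, these arrival times have probability at most $(M+1)^{-k}$.

If $u_k<L$, the delays and decisions of the tuple are determined before the edge is drawn. When their labels are correct, they define a coloring with at least one monochromatic edge. They then pass the edge test with conditional probability at most $1-1/E$. Moreover,
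$$\binom Wk\Big/\binom Lk\le\exp\Big(\frac{k^2}{L-k}\Big)\le1+\frac1{4E}.$$
By a union bound, the probability of payment under any policy is at most
$$(M+1)^{-k}\Big[\binom Wk-\frac1E\binom Lk\Big]\le P_0\Big(1-\frac3{4E}\Big).$$

Since $\gamma^W\ge1/4$, the bounds on $v^*$ in the two cases differ by at least $(M+1)^{-k}/(8E)$. An estimate of $v^*$ within $\varepsilon=(M+1)^{-k}/(32E)$ thus decides colorability.

The quantities $|\mathcal S|$, $M$ and $H$ are polynomial in $\nu$. Both $\ln|\mathcal A|$ and $\ln(1/\varepsilon)$ are $\Theta(\sqrt{\nu\ln\nu})$. We may therefore take $\ln n=\Theta(\sqrt{\nu\ln\nu})$, and the instance can be written in time $n^{O(1)}=2^{o(\nu)}$. Finally, $(\ln n)^2/\ln\ln n=\Theta(\nu)$. An algorithm with running time $n^{o(\log n/\log\log n)}$ would decide 3-colorability in time $2^{o(\nu)}$, contradicting ETH. ∎
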